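\documentclass[a4paper,reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The worst-case rate of the piecewise conservative method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the piecewise conservative method of Scagliotti and Colli Franzone, a particle falls without friction in a convex potential and is stopped whenever the ratio between its kinetic energy and the time since the last stop begins to decrease. We determine the worst-case speed of this parameter-free method up to a logarithmic factor. If the gradient is $L$-Lipschitz and the condition number is $\kappa$, the error is halved in time $O((\kappa\log\kappa)^{3/4}/\sqrt L)$; the known bound was $O(\kappa^{5/2}/\sqrt L)$. Conversely, we construct smooth strongly convex functions on $\R^3$ for which time of order $\kappa^{3/4}/\sqrt L$ is needed. For convex functions the worst-case rate is $t^{-4/3}$, again up to a logarithm. The method is therefore accelerated, but only partially. The upper bound rests on a monotonicity formula for Moreau envelopes along the conservative dynamics.
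\end{abstract}

\maketitle

\section{Introduction}

Momentum is the standard device for speeding up first-order methods for the problem
\[
\min_{x\in\R^n}f(x),
\]
where $f$ is convex and $\nabla f$ is $L$-Lipschitz. If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, gradient descent halves the error in $O(\kappa)$ iterations and Nesterov's method in $O(\sqrt\kappa)$ (see \cite{N18}). The latter has to be tuned with $\mu$, which is seldom known. A popular remedy is to discard the momentum when a simple test detects a loss of efficiency \cite{OC}. Su, Boyd and Cand\`es \cite{SBC} proved linear convergence for such a test applied to a damped second-order ODE, and their analysis was extended in \cite{MP,MGP}.

Once restarts are allowed, damping is no longer needed. Teel, Poveda and Le \cite{TPL} restarted the conservative system
\begin{equation}\label{eq:ode}
\ddot x+\nabla f(x)=0,\qquad x(0)=x_0,\qquad \dot x(0)=0,
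\end{equation}
when the kinetic energy $E$ stops growing or a timer expires. Scagliotti and Colli Franzone \cite{SCF} proposed to restart at the first maximum of the \emph{mean dissipation} $E(s)/s$, where $s$ is the time since the previous restart. Their rule has no parameter and keeps no memory of earlier restarts. We measure time in units of $1/\sqrt L$, the step used in their discretization. Their convergence theorem then says that the error is halved in time $O(\kappa^{5/2})$. In their experiments, however, discrete versions of the method compete with the restarted Nesterov method.

Later work on \eqref{eq:ode} has concentrated on restart times that are prescribed in advance. Short fixed times give the order $\kappa$, and suitable random times give $\sqrt\kappa$ in expectation \cite{FW}. Restarting from a time average of the trajectory gives $\sqrt\kappa$ deterministically \cite{W26}. For Nesterov-type methods, the order $\sqrt\kappa$ can be reached without knowing $\mu$ by comparing successive runs \cite{AKL}. None of these results applies to the rule of \cite{SCF}. For that rule we know of no better bound than the original one, of no lower bound, and of no rate without strong convexity.

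We ask which power of $\kappa$ actually governs the mean dissipation rule. The natural candidates are $\kappa$ and $\sqrt\kappa$, and it turns out that both are wrong. For large $\kappa$ and in every dimension $n\ge3$, the worst-case halving time $T(\kappa)$ satisfies
\[
c\,\kappa^{3/4}\le T(\kappa)\le C(\kappa\log\kappa)^{3/4}
\]
with absolute constants $c,C>0$.

In Section~\ref{sec:pre} we show that the restart points obey an inequality of proximal type. This bounds the sum of the squares of the restart times, so the method can only be slow if it restarts very often.

In Section~\ref{sec:mon} we introduce a weighted Moreau envelope and prove that it satisfies a monotonicity formula along \eqref{eq:ode}. Every restart consumes a definite amount of this quantity. In Section~\ref{sec:rate} we deduce the upper bound, together with the rate $O(t^{-4/3}\log t)$ for convex functions (Theorem~\ref{thm:upper}).

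In Section~\ref{sec:low} we construct an objective on $\R^3$ which shows that neither exponent can be improved (Theorem~\ref{thm:lower}).

\section{The restart criterion and first estimates}\label{sec:pre}

Let $f:\R^n\to\R$ be a convex function with $L$-Lipschitz gradient, let $x^*$ be a minimizer, and put $f^*=f(x^*)$. Given $x_0$ with $\nabla f(x_0)\ne0$, let $x(s)$ solve \eqref{eq:ode} and set
\[
v=\dot x,\qquad E=\tfrac12|v|^2=f(x_0)-f(x).
\]
The restart time of \cite{SCF} is
\begin{equation}\label{eq:tau}
\tau=\inf\{s>0:\ s\dot E(s)<E(s)\}.
\end{equation}
It is positive by Lemma~\ref{lem:basic}(i) below. The function $E(s)/s$ is non-decreasing on $(0,\tau)$ and $E$ is bounded. Hence $\tau$ is finite, $E$ is increasing on $[0,\tau]$, and
\begin{equation}\label{eq:stop}
\tau\dot E(\tau)=E(\tau)>0.
\end{equation}
We call the motion on $[0,\tau]$ an \emph{arc}. By \eqref{eq:stop} the point $x_1=x(\tau)$ is not critical, and a new arc starts from rest there. We write $x_k$ for the restart points, $\tau_k$ for the duration of the arc from $x_k$ to $x_{k+1}$, and $t\mapsto\tilde x(t)$ for the concatenation of the arcs.

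Replacing $f$ by $f/L$ and $t$ by $\sqrt L\,t$ does not change the path. \emph{In Sections~\ref{sec:pre}--\ref{sec:rate} we therefore take $L=1$}, except in the statement of Theorem~\ref{thm:upper}. The letters $c,C$ denote positive absolute constants.

\begin{lemma}\label{lem:basic}
Every arc has the following properties.
\begin{enumerate}
\item[(i)] $\tau\ge1/2$.
\item[(ii)] For every $z\in\R^n$ and $s\in[0,\tau]$,
\begin{equation}\label{eq:evi}
|x(s)-z|^2+s^2\bigl(f(x(s))-f(z)\bigr)\le|x_0-z|^2.
\end{equation}
\item[(iii)] If $f$ is $\mu$-strongly convex, then $\tau\le4/\sqrt\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $G_0=|\nabla f(x_0)|$ and $l(s)=\int_0^s|v|$. Convexity gives $\frac12\dot l^2=E\le G_0l$, so that $l\le G_0s^2/2$ and $|v|\le G_0s$. The function $\dot E=-\nabla f(x)\cdot v$ is locally Lipschitz, and for almost every $s\le1/2$
\[
\ddot E\ge|\nabla f(x)|^2-|v|^2\ge G_0^2\bigl((1-s^2/2)^2-s^2\bigr)>0.
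\]
The claim follows, because the derivative of $s\dot E-E$ is $s\ddot E$.

(ii) We use the virial inequality of \cite[Lemma~2]{W26}:
\[
\frac{d^2}{ds^2}\frac{|x-z|^2}{2}=2E-\nabla f(x)\cdot(x-z)\le3E-f(x_0)+f(z).
\]
Since $E(r)\le rE(s)/s$ for $r\le s$, we have $3\int_0^s(s-r)E(r)\,dr\le s^2E(s)/2$. Two integrations now give \eqref{eq:evi}.

(iii) We have $E(\tau/2)\le\frac12E(\tau)\le\frac12(f(x_0)-f^*)$. Taking $s=\tau/2$ and $z=x^*$ in \eqref{eq:evi}, we get
\[
\frac{\tau^2}{8}(f(x_0)-f^*)\le|x_0-x^*|^2\le\frac2\mu(f(x_0)-f^*).\qedhere
\]
\end{proof}

\section{A monotonicity formula}\label{sec:mon}

A \emph{profile} is a concave, piecewise affine function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$ and $\varphi(\lambda)=1$ for large $\lambda$. We write $\varphi'$ for its right derivative. For $x\in\R^n$ and $0<a<1/3$ we define
\begin{align}
P_\varphi(x)&=\sup_{\gamma(0)=x}\int_0^\infty\varphi'(\lambda)\Bigl(-\nabla f(\gamma)\cdot\gamma'-\frac12|\gamma'|^2\Bigr)d\lambda,\label{eq:P}\\
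J_a(\varphi)&=\int_0^\infty\bigl(\varphi(\lambda)^{-a}-1\bigr)d\lambda,\notag
\end{align}
where $\gamma$ ranges over continuous, piecewise $C^1$ paths. Both quantities are non-negative.

Let $f_U(x)=\min_z\{f(z)+|x-z|^2/(2U)\}$ be the Moreau envelope. For the profile $\varphi(\lambda)=\min\{1,\lambda/U\}$ we have
\begin{equation}\label{eq:simple}
P_\varphi(x)=\frac{f(x)-f_U(x)}{U}\le\frac{f(x)-f^*}{U},\qquad J_a(\varphi)=\frac{aU}{1-a}\le\frac U2.
\end{equation}
Thus \eqref{eq:P} is a weighted Hopf--Lax formula. An exponential weight would lead to the weighted energy-dissipation value function used for gradient flows in \cite{RSSS}. Here the weight is updated along the trajectory.

\begin{proposition}\label{prop:step}
There are absolute constants $A,c>0$ with the following property. For every arc and every profile $\varphi$ there is a profile $\varphi_+$, with initial slope $\omega_+=\varphi_+'(0)$, such that
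\begin{equation}\label{eq:stepP}
P_{\varphi_+}(x(\tau))\le P_\varphi(x_0)-c\,\omega_+\frac{E(\tau)}{\tau}
\end{equation}
and, for every $a\in(0,1/3)$,
\begin{equation}\label{eq:stepJ}
J_a(\varphi_+)\le J_a(\varphi)+\frac{\tau^2}{2}\Bigl(1-(1-3a)(A\omega_+\tau^3)^{-a}\Bigr).
\end{equation}
\end{proposition}

So an arc uses up $P$ when $\omega_+$ is large, and it uses up $J_a$ when $\omega_+$ is small. The proof is given at the end of the section, after three lemmas. The first one describes the optimal path in \eqref{eq:P}.

\begin{lemma}\label{lem:path}
Let $\lambda_1$ be the first corner of $\varphi$. The supremum in \eqref{eq:P} is attained by a path which has the form $\gamma(\lambda)=x-\lambda g_1$ on $[0,\lambda_1]$ and satisfies
\[
f(x)-f(\gamma(\lambda_1))\ge\lambda_1|g_1|^2.
\]
\end{lemma}

\begin{proof}
Let $\lambda_1<\dots<\lambda_q$ be the corners, let $\lambda_0=0$, and let $\alpha_1>\dots>\alpha_q>\alpha_{q+1}=0$ be the slopes. Once the points $z_i=\gamma(\lambda_i)$ are fixed, the best path is polygonal. With $g_i=(z_{i-1}-z_i)/(\lambda_i-\lambda_{i-1})$, its value is
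\[
\alpha_1f(x)-\sum_{i=1}^q(\alpha_i-\alpha_{i+1})f(z_i)-\frac12\sum_{i=1}^q\alpha_i(\lambda_i-\lambda_{i-1})|g_i|^2.
\]
This is a strongly concave function of $(z_1,\dots,z_q)$. At its maximizer $g_q=\nabla f(z_q)$, and for $i<q$
\begin{equation}\label{eq:EL}
\alpha_ig_i=(\alpha_i-\alpha_{i+1})\nabla f(z_i)+\alpha_{i+1}g_{i+1}.
\end{equation}

We show that $\nabla f(z_i)\cdot g_i\ge|g_i|^2$ by backward induction. If this holds for $i+1$, monotonicity of $\nabla f$ gives $\nabla f(z_i)\cdot g_{i+1}\ge|g_{i+1}|^2$. Then $g_i\cdot g_{i+1}\ge|g_{i+1}|^2$ by \eqref{eq:EL}, so $|g_{i+1}|\le|g_i|$ and $g_i\cdot g_{i+1}\le|g_i|^2$. The scalar product of \eqref{eq:EL} with $g_i$ completes the induction. Finally, $f(x)-f(z_1)\ge\lambda_1\nabla f(z_1)\cdot g_1$ by convexity.
\end{proof}

\subsection{Evolution of the profile}
Fix an arc, a profile $\varphi$ with first corner $\lambda_1$, and a constant $A\ge4$. We define a non-decreasing function $u$ on $[0,\tau]$, together with
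\[
\Lambda=u-\frac{s^2}{2},\qquad\omega=\frac{\varphi(u)}{\Lambda},\qquad\Delta=\omega-\varphi'(u).
\]
We start from $u(0)=\min\{\lambda_1,A\tau^3\}$ and require
\begin{equation}\label{eq:u}
\dot u\,\Delta=3s\omega\quad\text{while }u<A\tau^3,\qquad\dot u=0\quad\text{afterwards}.
\end{equation}
We call these two parts of $[0,\tau]$ the \emph{moving phase} and the \emph{frozen phase}. Either may be empty.

In the moving phase $u\ge\lambda_1$, so $\varphi'(u)<\varphi(u)/u$ and $s^2/(2u)<\Delta/\omega\le1$. Hence \eqref{eq:u} can be solved, one affine piece of $\varphi$ at a time, and $3s\le\dot u\le6u/s$. In particular $\Lambda\ge\Lambda(0)+s^2$. In the frozen phase $\Lambda\ge\frac34A\tau^3\ge\tau^2$, because $A\tau\ge2$. Differentiating $\omega\Lambda=\varphi(u)$ gives
\begin{equation}\label{eq:omega}
\Lambda\dot\omega=s\omega-\dot u\Delta.
\end{equation}
Thus $\omega$ decreases in the moving phase. In the frozen phase it increases, by a factor at most $4/3$. Setting $\omega_+=\omega(\tau)$, we have on the whole arc
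\begin{equation}\label{eq:facts}
\Lambda\ge s^2,\qquad\dot u\le9\Lambda/s,\qquad\omega\ge\omega_+/2.
\end{equation}

Now consider the profiles
\[
\varphi_s(\lambda)=\begin{cases}\omega(s)\lambda&\lambda\le\Lambda(s),\\ \varphi(\lambda+s^2/2)&\lambda\ge\Lambda(s).\end{cases}
\]
We have $\varphi_0=\varphi$, and we put $\varphi_+=\varphi_\tau$. The first corner of $\varphi_+$ is $\Lambda(\tau)$, since $\omega>\varphi(u)/u\ge\varphi'(u)$ for $s>0$.

\subsection{The cost of a restart}
Let $\gamma_+$ be the optimal path for $P_{\varphi_+}(x(\tau))$, with initial velocity $-g_1$. Solve backwards on $[0,\tau]$ the linear equation
\[
\Lambda\dot g=v+sg,\qquad g(\tau)=g_1,
\]
and set
\[
z=x-\Lambda g,\qquad w=v+sg,\qquad K=\tfrac12|w|^2,\qquad m=\frac{f(x)-f(z)}{\Lambda}.
\]
The vector $w$ measures how far the motion is from a free fall in the constant field $-g$. Direct differentiation gives
\begin{equation}\label{eq:zK}
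\dot z=-\dot u\,g,\qquad\dot K=\dot E-s\nabla f(x)\cdot g+w\cdot g+\frac{2sK}{\Lambda}.
\end{equation}
By convexity $\nabla f(z)\cdot g\le m\le\nabla f(x)\cdot g$. Hence the quantities
\[
D=\begin{cases}(\nabla f(x)-\nabla f(z))\cdot g&\text{in the moving phase},\\ \nabla f(x)\cdot g-m&\text{in the frozen phase},\end{cases}
\qquad\G=K(\tau)+\int_0^\tau sD\,ds
\]
are non-negative.

\begin{lemma}\label{lem:mono}
We have
\[
P_{\varphi_+}(x(\tau))+\frac{\omega_+}{2}\G\le P_\varphi(x_0)+3\int_{\rm frozen}\frac{s\omega K}{\Lambda}\,ds.
\]
\end{lemma}

\begin{proof}
We build a competitor $\gamma$ for $P_\varphi(x_0)$ out of three pieces:
\begin{itemize}
\item on $[0,u(0)]$, let $\gamma(\lambda)=x_0-\lambda g(0)$;
\item on $[u(0),u(\tau)]$, let $\gamma(u(s))=z(s)$, so that $\gamma'(u(s))=-g(s)$;
\item on $[u(\tau),\infty)$, let $\gamma(\lambda)=\gamma_+(\lambda-\tau^2/2)$.
\end{itemize}
Let $R(s)$ be the part of the integral in \eqref{eq:P} over $[u(s),\infty)$, and let
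\[
W=f(x)-f(z)-\tfrac12\Lambda|g|^2+K=\Lambda\bigl(m-\tfrac12|g|^2\bigr)+K.
\]
At $s=0$ the quantity $\omega W+R$ is the value of $\gamma$, so it is at most $P_\varphi(x_0)$. At $s=\tau$ it equals $P_{\varphi_+}(x(\tau))+\omega_+K(\tau)$. From \eqref{eq:omega} and \eqref{eq:zK} we obtain
\begin{align*}
\dot R&=-\dot u\,\varphi'(u)\bigl(\nabla f(z)\cdot g-\tfrac12|g|^2\bigr),\\
\dot W&=-s\bigl(\nabla f(x)\cdot g-\tfrac12|g|^2\bigr)+\dot u\bigl(\nabla f(z)\cdot g-\tfrac12|g|^2\bigr)+2sK/\Lambda,\\
\dot\omega W&=(s\omega-\dot u\Delta)\bigl(m-\tfrac12|g|^2+K/\Lambda\bigr).
\end{align*}
Therefore
\[
\frac{d}{ds}(\omega W+R)=-s\omega\bigl(\nabla f(x)\cdot g-m\bigr)-\dot u\Delta\bigl(m-\nabla f(z)\cdot g\bigr)+(3s\omega-\dot u\Delta)\frac K\Lambda.
\]
By \eqref{eq:u}, the right-hand side is at most $-s\omega D$ in the moving phase, and it equals $-s\omega D+3s\omega K/\Lambda$ in the frozen phase. It remains to integrate and to use $\omega\ge\omega_+/2$.
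\end{proof}

\begin{remark}
This computation does not use the restart rule. For a profile with a single corner $\lambda$, and without freezing, \eqref{eq:u} gives $\Lambda=\lambda+s^2$. Hence every solution of \eqref{eq:ode} satisfies
\[
\frac{f(x(s))-f_{\lambda+s^2}(x(s))}{\lambda+s^2}\le\frac{f(x_0)-f_\lambda(x_0)}{\lambda}\qquad\text{for all }s\ge0,\ \lambda>0.
\]
\end{remark}

In a free fall $s\dot E=2E$, so \eqref{eq:stop} can only hold after a definite deviation from free fall. The next lemma quantifies this. Its proof is in Appendix~\ref{app:cost}.

\begin{lemma}\label{lem:cost}
We have $\G\ge c_0E(\tau)/\tau$, where $c_0>0$ is an absolute constant that does not depend on $A$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
In the frozen phase $z$ is constant and $\Lambda(s)\ge\Lambda(\tau)\ge\tau^2$. Since $|v|$ increases along the arc, it follows that $|g(s)|\le|g(\tau)|+|v(\tau)|/\tau$. Then $|w(s)|\le3|v(\tau)|+|w(\tau)|$, and $K(s)\le18E(\tau)+2K(\tau)$. In this phase we also have $\omega\le\omega_+$ and $\Lambda\ge\frac34A\tau^3$. By Lemma~\ref{lem:cost} and $\tau\ge1/2$,
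\[
3\int_{\rm frozen}\frac{s\omega K}{\Lambda}\,ds\le\frac{2\omega_+}{A\tau}\bigl(18E(\tau)+2K(\tau)\bigr)\le\frac{36/c_0+8}{A}\,\omega_+\G.
\]
We fix $A=4(36/c_0+8)$. Lemmas~\ref{lem:mono} and~\ref{lem:cost} then give \eqref{eq:stepP} with $c=c_0/4$.

To prove \eqref{eq:stepJ}, we differentiate
\[
J_a(\varphi_s)=\Lambda\Bigl(\frac{\varphi(u)^{-a}}{1-a}-1\Bigr)+\int_u^\infty(\varphi^{-a}-1)\,d\lambda
\]
and use $\dot u\Delta\le3s\omega$:
\[
\frac{d}{ds}J_a(\varphi_s)=s+\frac{\varphi(u)^{-a}}{1-a}\Bigl(\frac{a\dot u\Delta}{\omega}-s\Bigr)\le s-(1-3a)\,s\,\varphi(u)^{-a}.
\]
Since $\varphi(u(s))\le\varphi(u(\tau))=\omega_+\Lambda(\tau)\le A\omega_+\tau^3$, integration gives \eqref{eq:stepJ}.
\end{proof}

\section{Convergence rate of the method}\label{sec:rate}

Put $\Theta(U)=(U\log(eU))^{3/4}$. We first bound the time spent between two comparable levels of $f$.

\begin{lemma}\label{lem:block}
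Let $i<j$, $\delta>0$ and $U\ge2$ satisfy
\[
f(x_i)-f^*\le2\delta,\qquad f(x_j)-f^*\ge\delta,\qquad|x_i-x^*|^2\le U\delta.
\]
Then $\sum_{k=i}^{j-1}\tau_k\le C\,\Theta(U)$.
\end{lemma}

\begin{proof}
All sums run over $i\le k<j$. Let $E_k=f(x_k)-f(x_{k+1})$. By \eqref{eq:evi} the distances $|x_k-x^*|$ decrease, and
\[
\tau_k^2\delta\le|x_k-x^*|^2-|x_{k+1}-x^*|^2\le2\sqrt{U\delta}\,|x_{k+1}-x_k|\le2\sqrt{U\delta}\,\tau_k\sqrt{2E_k}.
\]
Hence $\sum\tau_k^2\le U$ and $E_k/\tau_k\ge\tau_k\delta/(8U)$.

Start at $x_i$ with the profile $\min\{1,\lambda/U\}$ and apply Proposition~\ref{prop:step} to each arc in turn. Let $\omega_k$ be the initial slope of the profile obtained at $x_{k+1}$. Summing \eqref{eq:stepP} and \eqref{eq:stepJ}, and using \eqref{eq:simple} and $\tau_k^{2-3a}\ge\tau_k/2$, we find
\[
\sum\tau_k\omega_k\le C,\qquad\sum\tau_k\omega_k^{-a}\le\frac{CU}{1-3a}.
\]
By H\"older's inequality,
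\[
\sum\tau_k\le\Bigl(\sum\tau_k\omega_k\Bigr)^{\frac a{1+a}}\Bigl(\sum\tau_k\omega_k^{-a}\Bigr)^{\frac1{1+a}}\le C\Bigl(\frac{U}{1-3a}\Bigr)^{\frac1{1+a}}.
\]
Choose $a$ so that $1-3a=1/\log(eU)$. Then $\frac1{1+a}\le\frac34+\frac{1}{4\log(eU)}$, and the claim follows from $U\log(eU)\le(eU)^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f:\R^n\to\R$ be a convex function with $L$-Lipschitz gradient and with a minimizer $x^*$. Let $\tilde x$ be the curve generated from $x_0$ by \eqref{eq:ode} and the restart rule \eqref{eq:tau}. Then, for every $t>0$,
\begin{equation}\label{eq:cvx}
f(\tilde x(t))-f^*\le CL|x_0-x^*|^2\,\frac{\log(e+\sqrt L\,t)}{(\sqrt L\,t)^{4/3}}.
\end{equation}
If moreover $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then
\begin{equation}\label{eq:scvx}
f(\tilde x(t))-f^*\le2^{-\lfloor t/T\rfloor}(f(x_0)-f^*),\qquad T=\frac{C(\kappa\log(e\kappa))^{3/4}}{\sqrt L}.
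\end{equation}
The constant $C$ is absolute.
\end{theorem}

\begin{proof}
Let $L=1$. The function $h(t)=f(\tilde x(t))-f^*$ is continuous, positive and decreasing. For $\delta\le h(0)$, the interval $I_\delta=\{t:\delta\le h(t)\le2\delta\}$ consists of complete arcs and of at most two portions of arcs.

Put $U=|x_0-x^*|^2/\delta$. We have $U\ge2$, because $h(0)\le\frac12|x_0-x^*|^2$. By \eqref{eq:evi}, each of the two portions lasts at most $\sqrt U$, and Lemma~\ref{lem:block} applies to the complete arcs. So $|I_\delta|\le C\Theta(U)$. Summing over the levels $\delta=2^jh(t)\le h(0)$, $j\ge0$, we get
\[
t\le C\,\Theta(V),\qquad V=|x_0-x^*|^2/h(t).
\]
Either $V\ge t^{4/3}$ or $\log(eV)\le3\log(e+t)$. In both cases \eqref{eq:cvx} follows.

If $f$ is strongly convex, Lemma~\ref{lem:block} applies with $U=4\kappa$, and each portion lasts at most $4\sqrt\kappa$ by Lemma~\ref{lem:basic}(iii). Thus $|I_\delta|\le C\Theta(\kappa)$ for every $\delta$, which proves \eqref{eq:scvx}.
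\end{proof}

\begin{remark}
The estimate of \cite{SCF} requires $f\in C^2$ and gives the factor $(1+1/\kappa)^{-1}$ in time $32L\mu^{-3/2}$. Its exponential rate is thus of order $\sqrt L\,\kappa^{-5/2}$. Estimate \eqref{eq:scvx} improves this by a factor $\kappa^{7/4}$, up to the logarithm. It also beats the rate $\sqrt L\,\kappa^{-1}$ obtained with short fixed restart times in \cite[Theorem~1]{FW}.
\end{remark}

\section{A slow trajectory in dimension three}\label{sec:low}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Whenever $\kappa=L/\mu\ge\kappa_0$, there exist a $\mu$-strongly convex function $f\in C^\infty(\R^3)$ with $L$-Lipschitz gradient and a point $x_0\ne x^*$ such that
\[
f(\tilde x(t))-f^*\ge\tfrac12(f(x_0)-f^*)\qquad\text{for }0\le t\le c\,\kappa^{3/4}/\sqrt L.
\]
\end{theorem}

\begin{remark}
The right-hand side is at least $L|x_0-x^*|^2/(4\kappa)$. Given $t\ge1/\sqrt L$, we may choose $\kappa$ of order $(\sqrt L\,t)^{4/3}$. So \eqref{eq:cvx} is also sharp up to the logarithm. The example extends to $n>3$ by adding $\frac\mu2|x'|^2$ in the extra variables and starting from $x'=0$.
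\end{remark}

The idea is as follows. Let $N$ be of order $\kappa^{1/4}$. The particle slides down a valley of length $N^4$, made of about $N$ similar stretches of length about $N^3$. In each stretch a weak force throws it against an oblique wall, the \emph{mirror}, and this excites a transversal oscillation of period about $N$. The center of the oscillation then drifts towards a \emph{stiff wall}. The impacts on this wall force a restart every $O(N)$ units of time, so the speed remains $O(N)$. Each stretch therefore takes time at least of order $N^2$.

In this section the symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$. They are uniform over the stretches, and they may depend on the fixed constants chosen below.

\subsection{Choice of the objective function}
Let $\psi$ be smooth on $[0,\infty)$, with $0\le\psi'\le5$, $\psi(\vartheta)=5\sin\vartheta$ near $0$, and $\psi=5$ on $[2,\infty)$. The function $d_*(\vartheta)=(\psi+\psi'')(|\vartheta|)$ is smooth on $\R$ and equals $5$ for $|\vartheta|\ge2$. On $[-2,2]$ the function $Z=-\psi(|\vartheta|)$ solves
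\[
Z''+Z+d_*(\vartheta)=0,
\]
with one elastic collision, at speed $5$, against a barrier at $Z=0$. The quantity
\[
r=\bigl((Z+5)^2+Z'^2\bigr)^{1/2}
\]
vanishes at both ends and is at most $\sqrt{50}$.

Let us perturb this motion in three ways. We start with $r\le\eps$. We replace the argument of $d_*$ by a function that goes from $-2$ to $2$ with derivative in $[1-\eps,1+\eps]$. We allow errors up to $\eps$ in the position and velocity of the barrier, in the duration of the collision, and in the reversal of $Z'$. The collision is transversal, so by continuous dependence we can fix $\eps\in(0,1/50)$ such that every perturbed motion satisfies
\begin{equation}\label{eq:S}
\begin{gathered}
\text{there is exactly one collision, with incoming velocity in }[4.75,5.25],\\
r\le8\text{ throughout, and }r\le1\text{ at the end.}
\end{gathered}
\end{equation}

Next fix $M$ with $e^{-M/3}\le\eps$, and then $Q$ with $4\sqrt Q+2M+2\le\eps Q/2$. Let $d$ be the $Q$-periodic function equal to $d_*((p-Q/2)/\sqrt Q)$ for $p\in[0,Q]$. Let $b$ be a smooth, even, $Q$-periodic function such that
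\begin{align*}
&2\le b\le3\ \text{ on }[0,1],&&b(p)=3+(p-1)/M\ \text{ on }[1,M+1],\\
&4\le b\le20\ \text{ on }[M+1,M+2],&&b=20\ \text{ on }[M+2,Q/2].
\end{align*}
Take $\chi\in C_c^\infty(\R)$ equal to the identity on $[-50,50]$ and such that
\[
\|\chi''\|_\infty\max\{20,\|d\|_\infty\}\le1/2.
\]
Such a function is obtained by dilating the graph of a fixed one. Let $B$ be smooth, with $B=0$ on $(-\infty,0]$, $0\le B''\le1$, and $B''=1$ on $[1,\infty)$. Then $y-1\le B'(y)\le y$ for $y\ge0$.

For a small constant $\beta>0$, we write the points of $\R^3$ as $x=(\xi,\beta y,\beta\zeta)$ and set
\[
p=\frac{\xi}{N^3},\qquad Y=\frac{y}{N^2},\qquad Z=\frac{\eps\zeta}{N^{5/2}}.
\]
The objective is
\begin{gather*}
f(x)=-\xi+\frac{\xi^2}{2N^4}+\beta^2\Bigl(N^2\Phi(p,Y,Z)+B(y)+N^{-3/2}B(\zeta+\eps y)\Bigr),\\
\Phi=\tfrac12Y^2+b(p)\chi(Y)+\eps^{-2}\bigl(\tfrac12Z^2+d(p)\chi(Z)\bigr).
\end{gather*}
The stiff wall is the region $y\ge0$, and the mirror is the region $\zeta+\eps y\ge0$. The following lemma, which fixes $\beta$, is proved in Appendix~\ref{app:conv}.

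\begin{lemma}\label{lem:conv}
There is $\beta\in(0,1/30]$ such that $\frac12N^{-4}\,\mathrm{Id}\le\nabla^2f\le2\,\mathrm{Id}$ on $\R^3$ for all large $N$.
\end{lemma}

\subsection{Analysis of the trajectory}
Primes on $p$ and $Z$ denote derivatives with respect to the slow time $t/N^{3/2}$. Put $F=N^{-3/2}B'(\zeta+\eps y)$. For $|Y|,|Z|\le50$ the equations of motion are
\begin{equation}\label{eq:motion}
\begin{aligned}
p''=\ddot\xi&=1-(p+\beta^2\partial_p\Phi)/N,\\
\ddot y&=-(Y+b(p))-B'(y)-\eps F,\\
Z''&=-(Z+d(p))-\eps N^{1/2}F.
\end{aligned}
\end{equation}
Let $s$ be the time since the last restart. For $N$ large and $0\le p\le\eps N/2$ we have
\begin{equation}\label{eq:xi}
|\ddot\xi-1|\le\eps,\qquad(1-\eps)s\le\dot\xi\le(1+\eps)s.
\end{equation}
In particular $p$ increases. The amplitude of the oscillation in $y$ is measured by
\[
\rho=\bigl((Y+b(p))^2+(\dot y/N)^2\bigr)^{1/2}.
\]
We say that $(\mathrm H_j)$ holds if, at the instant when $p=jQ+M+1$, we have $\rho\le7/2$ and $r\le\eps$, and the current arc began at $p\ge jQ-M-1$.

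\begin{lemma}\label{lem:period}
Let $N$ be large and $(j+2)Q\le\eps N/2$. Then $(\mathrm H_j)$ implies $(\mathrm H_{j+1})$, and the time between the two corresponding instants is at least $cN^2$.
\end{lemma}

\begin{proof}
We count $p$ from $jQ$, so that it goes from $M+1$ to $Q+M+1$. We argue as long as $\rho\le21$ and $r\le9$; Steps~2 and~3 show that these bounds are never reached. They justify \eqref{eq:motion}, and together with \eqref{eq:xi} and $(\mathrm H_j)$ they give
\[
s=O(N^{3/2}),\qquad|v|=O(s+N).
\]

\emph{Step 1: away from the walls.} Here $N\dot p$ and $N\dot Z$ are $O(N^{-1/2})$, so
\[
\ddot E=|\nabla f|^2-v^T\nabla^2f\,v\ge(1-\eps)^2-\beta^2(\dot y/N)^2-o(1)>0.
\]
As observed in \cite{SCF}, a restart requires $\ddot E\le0$: indeed $s\dot E-E$ is non-negative on $[0,\tau]$ and vanishes at $\tau$. So there is no restart away from the walls.

Moreover, the complex number $\alpha=Y+b+i(\dot y/N+N\dot b)$ satisfies $\dot\alpha=-i\alpha/N+iN\ddot b$, where $N\dot b=O(N^{-1/2})$ and $N\ddot b=O(N^{-2})$. Hence $\rho$ varies by $o(1)$ during each flight between walls.

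\emph{Step 2: the mirror.} Since $Y\le\rho-b$, the stiff wall is not touched while $\rho<b$. Thus the current arc continues, with $\rho\le7/2+o(1)$, until it meets the mirror. It enters the region $|p-Q/2|\le2\sqrt Q$ with $r\le\eps$, because $r$ is conserved where $d=5$. In this region $b=20$. The identity $p'^2=2\int\ddot\xi\,dp$, with the integral taken from the beginning of the arc, and the choice of $Q$ give $|p'/\sqrt Q-1|\le\eps$ there.

The boundary of the mirror is $Z=-\eps^2N^{-1/2}Y=o(1)$, and its velocity in slow time is at most $21\eps^2<\eps$. By \eqref{eq:S} the particle reaches it with $Z'\in[4.75,5.25]$. During the collision the variable $q=\zeta+\eps y$ satisfies
\[
\ddot q=-(1+\eps^2)N^{-3/2}q+O(1),
\]
with initial velocity $\dot q=\eps^{-1}N(Z'+\eps^2\dot y/N)$. Measuring time in units of $N^{3/4}$ and $q$ in units of $N^{7/4}$, we obtain a harmonic oscillator with a forcing of size $O(N^{-1/4})$. So the collision lasts $O(N^{3/4})$, it reverses $\dot q$ up to $o(N)$, and $F=O(N^{1/4})$.

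No restart occurs during the collision. Indeed $s\ge N^{3/2}$, $E=\frac12\dot\xi^2+O(N^2)$ and $\dot E=\dot\xi\ddot\xi+O(N^{5/4})$, so that $s\dot E>E$ by \eqref{eq:xi}.

The collision changes $p,Y,Z$ by $o(1)$. It lowers both $Z'$ and $\dot y/N$ by
\[
I=\frac{2(Z'+\eps^2\dot y/N)}{1+\eps^2}+o(1)\in[9,11].
\]
Since $|I-2Z'|\le20\eps^2<\eps$, all of \eqref{eq:S} applies. The particle leaves the region with $\rho\in[5,15]$ and $r\le1$. From then on $d=5$, so $r$ is constant along arcs and does not increase at restarts. Hence $Z\le-4$, and the mirror is not touched again in this stretch.

\emph{Step 3: the stiff wall.} A \emph{contact} is a maximal interval, within one arc, on which $y\ge0$. During a contact $\ddot y\le-(y+1)$. So $\dot y$ decreases, and the contact lasts at most $\pi$ by Sturm comparison.

If a contact begins with a restart, then $y$ decreases throughout it. Otherwise it begins with an \emph{impact} at $y=0$. Now $f$ decreases along the trajectory, while the gradient of $f-\beta^2B(y)$ is $O(1)$. Therefore $B(y)=O(s+N)$ throughout a contact that begins with an impact. If $\dot y$ reaches zero during this contact, the initial value of $\frac12\dot y^2$ equals $B(y)+O(y)$ at the turning point. Consequently,
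\begin{equation}\label{eq:impact}
\dot y^2=O(s+N)\quad\text{at every impact not followed by a restart within time }\pi.
\end{equation}

We also deduce that $y=O(N^{3/4})$, and hence $\ddot y=O(N^{3/4})$, in all contacts. Each contact starts with $\dot y\ge0$, so $\dot y\ge-O(N^{3/4})$ during it. It ends either with a restart or with $\dot y\le0$, and in both cases $\rho=b+o(1)$ immediately afterwards.

Let $b_{\rm last}$ be the value of $b$ at the end of the latest completed contact. If there has been none, let it be the value of $\rho$ after the mirror. Together with Step~1, we have shown that
\begin{equation}\label{eq:rho}
\rho=b_{\rm last}+o(1)\ \text{ off the wall},\qquad b\le\rho\le b_{\rm last}+o(1)\ \text{ on the wall}.
\end{equation}
In particular $\rho\le20+o(1)$.

\emph{Step 4: an energy on the ramps.} On the two ramps $[Q-M-1,Q-1]$ and $[Q+1,Q+M+1]$, the function $b$ is affine, with slope $\sigma=-1/M$ and $\sigma=1/M$ respectively. There $\ddot\xi=1-\xi/N^4-\beta^2\sigma y/N^3$. By the implicit function theorem, the system
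\[
\nu^2=N^{-2}+\theta\beta^2\sigma N^{-3},\qquad\nu^2\theta=\sigma N^{-3}+\theta N^{-4}
\]
has a solution with $N\nu=1+O(N^{-2})$ and $N\theta=\sigma+O(N^{-2})$. Define the normal coordinate $\eta=\nu^{-2}(Y+b-\theta\ddot\xi)$. Then $\eta=y+\eta_0(\xi)$, where $\eta_0=N^2b+O(N)$ is affine with slope $\theta$, and
\[
\ddot\eta=-\nu^2\eta-B'(y).
\]
The energy $H=\frac12\dot\eta^2+\frac12\nu^2\eta^2+B(y)$ does not increase at restarts, and it satisfies
\begin{equation}\label{eq:H}
\dot H=-\theta B'(y)\dot\xi,\qquad H=\tfrac12N^2(\rho^2+o(1)).
\end{equation}

\emph{Step 5: the first ramp.} Here $\theta<0$, so along each arc $H$ is non-decreasing and $\eta_0$ decreases. The excess $X=H-\frac12\nu^2\eta_0^2$ satisfies
\[
\dot X\ge\nu^2\eta_0|\theta|\dot\xi\ge\frac{s}{MN}.
\]
We claim that
\begin{equation}\label{eq:excess}
X(s)\le C(s+N)\quad\text{if the arc continues on this ramp during }[s,s+8N].
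\end{equation}
We may assume $X(s)>0$. Off the wall, $\eta$ is then a harmonic oscillation with amplitude larger than $\eta_0$ and period $2\pi/\nu$. So an impact occurs within time $7N$. At the impact $\frac12\dot\eta^2=X\ge X(s)$, and $\dot\eta=\dot y+O(N^{1/2})$. Hence \eqref{eq:excess} follows from \eqref{eq:impact}.

By \eqref{eq:rho} the particle enters the ramp with $\rho\ge4-o(1)$. If the same arc is still running when $b=15/4$, then $X\ge N^2/2$, and by \eqref{eq:excess} the arc ends within time $8N$. In any case there is a restart in the first half of the ramp.

By Step~1, every arc that starts on the ramp has $y(0)\ge0$. Thus $X(0)\ge0$ and $X(s)\ge s^2/(2MN)$. Comparing with \eqref{eq:excess}, we find that $s=O(N)$ from the first restart on the ramp to the end of the ramp. The second half of the ramp has length $MN^3/2$ in $\xi$, and it is crossed at speed $O(N)$. This takes time at least $cN^2$.

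Each of these complete short arcs multiplies $r$ by $\cos(\tau_k/N^{3/2})\le\exp(-\tau_k^2/(2N^3))$. By \eqref{eq:xi},
\[
\sum\frac{\tau_k^2}{2N^3}\ge\frac{M/2-o(1)}{1+\eps}\ge\frac M3.
\]
So $r\le e^{-M/3}\le\eps$ for the rest of the stretch.

\emph{Step 6: the second ramp.} By Step~5 there is a restart at $p=Q-1-o(1)$, and $b\le3$ on $[Q-1,Q+1]$. Hence \eqref{eq:rho} gives $\rho\le3+o(1)$ at $p=Q+1$. On the second ramp $\theta>0$, so $H$ never increases. By \eqref{eq:H} we have $\rho\le3+o(1)$ at $p=Q+M+1$, and $(\mathrm H_{j+1})$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling we may assume $L=2$. Choose the real number $N$ so that $\kappa=4N^4$. By Lemma~\ref{lem:conv}, $f$ belongs to the required class. Let $x_0$ be the point with $p=M+1$, $Y=-4$, $Z=-5$. Then $(\mathrm H_0)$ holds, and Lemma~\ref{lem:period} shows that $p\le\eps N/2$ during a time at least $cN^3$.

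During this time $f\ge-\eps N^4/2-O(N^2)$, because $\Phi$ is bounded below. On the other hand $f(x_0)=O(N^3)$ and $f^*\le f(N^4,0,0)=-N^4/2$. Since $\eps<1/50$, more than half of the initial error remains when $N$ is large.
\end{proof}

\section{Conclusions}

The mean dissipation rule has worst-case exponent $3/4$ in the condition number, and $4/3$ in time for convex functions. Without any information on the objective, it gains a power of $\kappa$ over short fixed restart times. It does not reach the accelerated order, even on smooth functions of three variables.

A factor $(\log\kappa)^{3/4}$ separates our two bounds, and we have not determined the exponent in the plane. The results concern the continuous-time method. They do not give iteration bounds for the discrete algorithms of \cite{SCF}, since the proofs use the exact conservation of energy.

\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

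\begin{proof}
The constant $A$ enters only through \eqref{eq:facts}, whose constants do not depend on it. If $|w(\tau)|\ge|v(\tau)|/8$, then $\G\ge E(\tau)/64\ge E(\tau)/(128\tau)$. So we assume the opposite inequality, which gives $\tau|g(\tau)|\ge\frac78|v(\tau)|$.

Put $S=\tau m(\tau)$. By Lemma~\ref{lem:path} applied to $\varphi_+$,
\begin{equation}\label{eq:Slow}
S\ge\tau|g(\tau)|^2\ge\frac32\,\frac{E(\tau)}{\tau}.
\end{equation}
At $s=\tau$, condition \eqref{eq:stop} yields
\begin{equation}\label{eq:trigger}
\nabla f(x)\cdot w=-\dot E+\tau\nabla f(x)\cdot g\ge S-E(\tau)/\tau\ge S/3.
\end{equation}
We shall prove that
\begin{equation}\label{eq:grad}
|\nabla f(x(\tau))|^2\le C(S+\G).
\end{equation}
Since $|w(\tau)|^2\le2\G$, \eqref{eq:trigger} and \eqref{eq:grad} give $S^2\le C\G(S+\G)$. Then $\G\ge cS$, and \eqref{eq:Slow} proves the lemma.

We work on $[s_0,\tau]$, where $s_0=\tau-1/4\ge\tau/2\ge1/4$. Let $X(s)=K(s)+E(\tau)-E(s)$. Differentiating $\Lambda m=f(x)-f(z)$, we get
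\[
\Lambda\dot m=-\dot E+sm-\dot u\bigl(m-\nabla f(z)\cdot g\bigr).
\]
By \eqref{eq:facts}, the positive part $m^+$ has derivative at least $-(4\dot E+36sD)/\tau^2$ almost everywhere. Integration from $s$ to $\tau$ gives
\[
\tau m^+(s)\le S+8X(s)+72\G.
\]
Next, \eqref{eq:zK} and $\dot g=w/\Lambda$ give
\[
-\dot X\le sD+\tau m^++|w||g|,\qquad-\frac{d}{ds}|g|^2\le32|w||g|.
\]
Hence $V=X+|g|^2$ satisfies $-\dot V\le sD+C(S+\G+V)$, and $V(\tau)\le\G+2S$. By Gronwall's lemma, $V\le C(S+\G)$ on $[s_0,\tau]$. We have $v=w-sg$, and the derivative of $sg$ is $g+sw/\Lambda$, where $s/\Lambda\le4$. Therefore
\begin{equation}\label{eq:window}
E(s)-E(s_0)+|v(s)-v(s_0)|^2\le C(S+\G)\qquad\text{on }[s_0,\tau].
\end{equation}

A convex function with $1$-Lipschitz gradient satisfies
\[
\tfrac12|\nabla f(x')-\nabla f(x)|^2\le f(x')-f(x)-\nabla f(x)\cdot(x'-x)
\]
for all $x,x'$ (see \cite[Theorem~2.1.5]{N18}). We apply this with $x=x(s)$ and $x'=x(\tau)$, use $f(x(\tau))\le f(x(s))$, and integrate by parts:
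\begin{align*}
\frac12\int_{s_0}^\tau|\nabla f(x(\tau))-\nabla f(x)|^2\,ds
&\le\int_{s_0}^\tau\dot v\cdot(x(\tau)-x)\,ds=\int_{s_0}^\tau(v-v(s_0))\cdot v\,ds\\
&=\int_{s_0}^\tau\Bigl(E-E(s_0)+\tfrac12|v-v(s_0)|^2\Bigr)ds\le C(S+\G).
\end{align*}
Finally,
\[
\tfrac14\nabla f(x(\tau))=v(s_0)-v(\tau)+\int_{s_0}^\tau\bigl(\nabla f(x(\tau))-\nabla f(x)\bigr)ds.
\]
Together with \eqref{eq:window}, the last two displays give \eqref{eq:grad}.
\end{proof}

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

\begin{proof}
The second derivatives of $\Phi$ are bounded independently of $N$ and $\beta$. By the choice of $\chi$ we have $\partial_Y^2\Phi\ge1/2$ and $\partial_Z^2\Phi\ge1/2$, while $\partial_Y\partial_Z\Phi=0$. By Young's inequality, the Hessian form of $\frac12p^2+\beta^2\Phi$ is at least
\[
(1-C\beta^2)\,dp^2+\tfrac14\beta^2(dY^2+dZ^2).
\]
Fix $\beta\le1/30$ with $C\beta^2\le1/2$. In the coordinates $(\xi,\beta y,\beta\zeta)$, the Hessian of $N^2(\frac12p^2+\beta^2\Phi)$ is then at least
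\[
\operatorname{diag}\bigl(\tfrac12N^{-4},\ \tfrac14N^{-2},\ \tfrac14\eps^2N^{-3}\bigr),
\]
and its norm is $O(N^{-2})$. The two terms containing $B$ are convex, and their Hessians have norms at most $1$ and $2N^{-3/2}$. The remaining term of $f$ is linear.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKL} T.~Alamo, P.~Krupa, D.~Limon, \emph{Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition}, arXiv:2102.12387.

\bibitem{FW} Q.~Fu, A.~Wibisono, \emph{Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time}, arXiv:2505.12553.

\bibitem{MGP} J.~J.~Maul\'en, H.~Guo, J.~Peypouquet, \emph{Towards faster first order methods: a continuous-time model to interpolate between speed and function value restart}, arXiv:2506.11267.

\bibitem{MP} J.~J.~Maul\'en, J.~Peypouquet, \emph{A speed restart scheme for a dynamics with Hessian driven damping}, arXiv:2301.12240.

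\bibitem{N18} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.

\bibitem{OC} B.~O'Donoghue, E.~Cand\`es, \emph{Adaptive restart for accelerated gradient schemes}, Found. Comput. Math. 15 (2015), 715--732.

\bibitem{RSSS} R.~Rossi, G.~Savar\'e, A.~Segatti, U.~Stefanelli, \emph{Weighted energy-dissipation principle for gradient flows in metric spaces}, J. Math. Pures Appl. 127 (2019), 1--66.

\bibitem{SCF} A.~Scagliotti, P.~Colli Franzone, \emph{A piecewise conservative method for unconstrained convex optimization}, arXiv:2009.11233.

\bibitem{SBC} W.~Su, S.~Boyd, E.~J.~Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: theory and insights}, J. Mach. Learn. Res. 17 (2016), no.~153, 1--43.

\bibitem{TPL} A.~R.~Teel, J.~I.~Poveda, J.~Le, \emph{First-order optimization algorithms with resets and Hamiltonian flows}, Proc. 58th IEEE Conference on Decision and Control, 2019.

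\bibitem{W26} X.~Wang, V.~Srinivasan, Q.~Fu, S.~Mitra, A.~Wilson, A.~Wibisono, \emph{Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time}, arXiv:2606.17260.

\end{thebibliography}

\end{document}
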